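# Optimal width in the summarization-ladder model of deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian (2018) describes a deep locally connected ReLU network through the discrete events of a teacher, and proves that one neuron per event gives zero loss whenever the rows of each transition matrix are in convex position. We determine how far this can be improved. With $m$ events per region, the worst-case width needed for zero loss is $m-\Theta(\sqrt m)$, for any positive number of hidden layers. Accepting some error helps little: width $n$ can force a loss of $m-n-O(\sqrt m)$, essentially the rank bound that limits linear networks. We also solve the underlying geometric problem exactly. For $m\ge7$, any $m$ points in convex position have a linear image in convex position in dimension $\lfloor (m-1)/2\rfloor$, and this dimension is optimal.

## 1 Introduction

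Deep networks tell apart far more patterns than they have channels. Explaining this requires a model of both the network and the data.

Tian (2018) gives such a model. A teacher summarizes each image region by a discrete *event*, and the student's activations are indexed by events. His Theorem 6 shows that ReLU reaches zero loss if every transition matrix is *all-vert*, meaning that its rows are in convex position. His Theorem 7 shows that features of full row rank preserve this property. Both spend one neuron per event. He notes that practical networks are much narrower, and turns to factorized distributions. This leaves open whether the all-vert condition alone already allows a narrow network.

We show that it does not, and find how much can be saved. With $m$ events per region: **(1)** if features can be chosen freely, exactly $\lfloor(m-1)/2\rfloor$ are needed in the worst case to preserve the all-vert property; **(2)** if a ReLU layer must compute them, the optimal width lies between $m-\sqrt{8m}$ and $m-\sqrt{m/7}$; **(3)** at any width $n$, some all-vert teacher forces loss $m-n-O(\sqrt m)$. We know of no earlier width lower bound for ReLU students in this model, and of no general upper bound below the immediate $m-1$.

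Related questions have been studied for low-rank softmax layers, where interior class vectors cannot be predicted (Demeter et al., 2020; Grivas et al., 2022), and for memorization by small networks (Yun et al., 2019; Bubeck et al., 2020; Lim et al., 2019). In geometry, Moser's shadow problem counts the vertices that survive a planar projection of a 3-polytope (Chazelle et al., 1989; Lagarias et al., 2018). Closest to (1), Sanyal (2009) and Rörig & Sanyal (2012) use topological methods and graph colorings to *obstruct* vertex-preserving projections of particular combinatorial types. We use tools of the same kind to *construct* such a projection for every polytope with few vertices.

Sec. 2 recalls the model. Sec. 3 treats free features, Sec. 4 the width for zero loss, and Sec. 5 narrower networks. All proofs are in the Appendix.

## 2 Basic formulation

### 2.1 General setting

A *ladder* of depth $L\ge2$ consists of regions on levels $0,\dots,L$, with a single region $\omega$ on top. Each region $\alpha$ has an event $z_\alpha\in[m]$. Above level $0$, it is a deterministic function of the events of the children $\beta\in\mathrm{ch}(\alpha)$, which lie one level down. The label is $z_\omega$. The data enter through the $m$-by-$m$ stochastic matrices $P_{\alpha\beta}=[\mathbb P(z_\beta\mid z_\alpha)]$.

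The student has $n_\alpha$ nodes in region $\alpha$. Their activations form an $m$-by-$n_\alpha$ matrix $F_\alpha$, with $F_\beta=I$ on level $0$ and $n_\omega=m$. As in the proof of Tian's Theorem 6, with $\sigma(s)=\max(s,0)$ applied entrywise,

$$F_\alpha=\sigma\Big(\sum_{\beta\in\mathrm{ch}(\alpha)}P_{\alpha\beta}F_\beta W_{\beta\alpha}+\mathbf 1b_\alpha^T\Big),\qquad Loss=\|F_\omega-I\|_F^2. \tag{1}$$

**Definition 1.** A list of points is *all-vert* if none lies in the convex hull of the others. A matrix is all-vert if its rows are, and a ladder is all-vert if every $P_{\alpha\beta}$ is.

### 2.2 Width

One all-vert child is enough to serve its parent, and siblings can share the work. We therefore count nodes per level and allow regions without nodes.

**Definition 2.** The *width* of a student is the largest total number of nodes on one of the hidden levels $1,\dots,L-1$. We write $n^*(m,L)$ for the least $n$ such that every all-vert ladder of depth $L$ with $m$ events per region has a zero-loss student of width at most $n$.

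Tian's construction, run along a single path from level $0$ to $\omega$, gives $n^*(m,L)\le m$.

## 3 Keeping all vertices with few features

The top layer can output $I$ exactly when its input is all-vert. So we first ask how far a polytope can be projected without losing a vertex.

**Theorem 1 (Vertex-Preserving Projection).** *Let $d\ge4$. Every $d$-polytope with at most $2d$ vertices has a linear projection to $\mathbb R^{d-1}$ under which its vertices remain all-vert.*

The statement fails for $d=3$. A planar image of a triangular prism is the sum of a triangle and a segment, so it has at most five vertices. Iterating Thm. 1 gives the first half of the next result.

**Theorem 2 (Optimal Feature Dimension).** *Let $m\ge7$. For every all-vert $P$ with $m$ rows, there is an $F$ with $\lfloor(m-1)/2\rfloor$ columns such that $PF$ is all-vert. For some all-vert stochastic $m$-by-$m$ matrix $P$, no $F$ with fewer columns has this property.*

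The extremal example is a simplex with new vertices placed just outside some of its facets. Each new vertex is visible only along directions close to the normal of its facet, so each costs one feature.

## 4 Width needed for zero loss

Thm. 2 suggests that half of the neurons could be removed. However, the features must themselves be computed by a ReLU layer, and this uses up almost all of the saving.

**Theorem 3 (Optimal Width).** *For all $m\ge7$ and $L\ge2$,*
$$m-\sqrt{8m}\ \le\ n^*(m,L)\ \le\ m-\sqrt{m/7}.$$

The square root balances two effects. Suppose the rows of a transition matrix satisfy $c$ independent affine relations. Then $c$ nodes can be dropped by linear algebra. Alternatively, only $O(c+1)$ features are needed, and we show that any $k$ features can be approximated with about $m-m/(2k)$ nodes. One of the two methods saves $\Omega(\sqrt m)$ nodes. The lower bound shows that for $c\approx\sqrt{2m}$, no method does much better in the worst case.

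## 5 Loss of narrow networks

A linear network with $n$ nodes on its last hidden level has $\mathrm{rank}(F_\omega)\le n+1$, hence loss at least $m-n-1$. The output of a ReLU layer has no such rank limit. In the worst case, its loss nevertheless obeys almost the same bound.

**Theorem 4 (One Class per Neuron).** *Let $1\le n\le m$.*

**(1)** *For every $L\ge2$, there is an all-vert ladder of depth $L$ on which every student of width at most $n$ has $Loss\ge m-n-500\sqrt m$.*

**(2)** *For $L=2$, every all-vert ladder has a student of width at most $n$ with $Loss\le\max(0,m-n-1)$.*

The zero output has loss $m$, so width $o(m)$ may remove only a vanishing fraction of the loss. We have not optimized the constant $500$, but Thm. 3 shows that the order $\sqrt m$ cannot be reduced.

The lower bounds in Thms. 3 and 4 count only the nodes on level $L-1$, so they hold however wide the earlier levels are. They also hold with Batch Norm before each ReLU, since its forward pass can be absorbed into the weights and biases.

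## 6 Conclusion and future work

Under the all-vert condition, one neuron per event is optimal up to an additive $\Theta(\sqrt m)$. A general guarantee for narrow networks in this framework therefore needs further assumptions on the data, such as the factorization that Tian considers.

Like the theorem they sharpen, our width results concern the reformulated network in Eqn. 1. We do not claim that our ladders satisfy the conditions under which it agrees with the network on raw inputs. We leave open the constant in front of $\sqrt m$, and the optimal width when the vertices have a prescribed margin.

## 7 Appendix

### 7.1 Preliminaries

We use the following classical results.

- **Brooks (1941).** For $\Delta\ge3$, a graph with maximum degree at most $\Delta$ and no $K_{\Delta+1}$ is $\Delta$-colorable.
- **Borsuk–Ulam.** Every continuous odd map $S^{d-1}\to\mathbb R^{d-1}$ has a zero.
- **Steinitz.** If finitely many vectors positively span $\mathbb R^c$, then at most $2c$ of them do.
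- **Semialgebraic dimension** (Bochnak et al., 1998). Closures and semialgebraic images do not increase the dimension of a semialgebraic set. A semialgebraic family of sets of dimension at most $a$, indexed by a set of dimension at most $b$, has a union of dimension at most $a+b$. A semialgebraic set of less than full dimension has empty interior.

A linear functional *exposes* a vertex or edge of a polytope if it is maximized exactly there.

For a matrix $X$ with $m$ rows, let $\mathcal A(X)\subset\mathbb R^m$ be the span of $\mathbf 1$ and its columns. These are the possible pre-activations on input $X$. By separation, $X$ is all-vert if and only if for each $i$ the space $\mathcal A(X)$ contains a *witness*: a vector $h$ with $h_i=0$ and $h_j>0$ for $j\ne i$. Then $\sigma(\mathbf 1-\lambda h)=e_i$ for large $\lambda$, so **on an all-vert input, one node can output any unit vector $e_i$**. The all-vert property survives small perturbations of $X$ and any enlargement of $\mathcal A(X)$.

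The first lemma turns point sets into ladders with deterministic teachers.

**Lemma 1.** *Let $x_1,\dots,x_m\in\mathbb R^d$ be all-vert, and let $R:\mathbb R^m\to\mathbb R^d$ be linear and onto, with $R\mathbf 1=0$. There are $\epsilon>0$ and an all-vert stochastic matrix $P$ such that*
$$(Pf)_i=\tfrac1m\mathbf 1^Tf+\epsilon\langle Rf,x_i\rangle\qquad\text{for all }f\in\mathbb R^m. \tag{2}$$
*The matrices can be chosen so that any sequence $P_1,\dots,P_L$ of them is realized by a ladder, with $P_{\alpha\beta}=P_\ell$ for all $\alpha$ on level $\ell$.*

*Proof.* Let row $i$ of $P$ be $\mathbf 1/m+\epsilon R^Tx_i$, with $\epsilon$ so small that all entries are at least $2/(3m)$. The rows sum to $1$. They are all-vert because $R^T$ is injective.

Take a ternary tree, identify events with residues modulo $m$, and draw the label uniformly. Working downward, given event $i$ at a region on level $\ell$, draw the events of its children from
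$$\mathbb P(z_1,z_2,z_3\mid i)=\mathbb I[z_1+z_2+z_3\equiv i]\;\frac1{m^2}\Big(m\sum_{s=1}^3P_\ell(i,z_s)-2\Big).$$
This is nonnegative. Summing over any two of the children leaves $P_\ell(i,\cdot)$ for the third. Each event is the sum of its children's events, so the teacher is deterministic. ∎

The second lemma prescribes which features the top layer needs.

**Lemma 2.** *Let $2\le k\le d$, and let $\mathcal U$ be a nonempty open set of $d$-by-$k$ matrices. There is a $d$-polytope with $d+1+k$ vertices, among them $x_1,\dots,x_k$, with the following property. Whenever $a_j$ exposes $x_j$ for every $j\le k$, suitable positive multiples of $a_1,\dots,a_k$ are the columns of a matrix in $\mathcal U$.*

*Proof.* Pick a matrix in $\mathcal U$ with independent columns $A_1,\dots,A_k$. Extend them to a basis $A_1,\dots,A_d$ and put $A_0=-\sum_{j\ge1}A_j$. The inequalities $\langle A_j,x\rangle\le1$ define a simplex $\Delta$. For $1\le j\le k$, add the point $x_j=c_j+\delta A_j$, where $c_j$ is the barycenter of facet $j$. For small $\delta>0$, the old vertices remain vertices and $A_j$ exposes $x_j$.

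A unit vector $a$ exposing $x_j$ satisfies $\langle a,x_j\rangle\ge\max_{\Delta}\langle a,\cdot\rangle$. Any limit of such vectors as $\delta\to0$ is maximized over $\Delta$ at $c_j$, so it equals $A_j/\|A_j\|$. By compactness, every sufficiently small $\delta$ works. ∎

### 7.2 Vertex-preserving projection

*Proof of Thm. 1.* Let $Q\subset\mathbb R^d$ be the polytope. For a vertex $x$, let $T_x=\mathrm{cone}(Q-x)$. This cone is closed and pointed, and is generated by the edges at $x$.

Say that $u\ne0$ *keeps* $x$ if $u\notin T_x\cup-T_x$. Equivalently, the line $x+\mathbb Ru$ misses the convex hull of the other vertices. We need a direction that keeps every vertex.

If $a$ exposes an edge $xy$, then $a\le0$ on $T_x$ and on $T_y$, with equality only along the edge. Two facts follow.

- **(a)** Every vector in $T_x\cap-T_y$ is parallel to $xy$.
- **(b)** If $a(u)=0$ and $u$ is not parallel to $xy$, then $u$ keeps $x$ and $y$.

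**Step 1: the vertices split into $d-1$ cliques of the graph of $Q$.** Every vertex has at least $d$ neighbors, so the complement graph has maximum degree at most $d-1$. By Brooks' theorem, it suffices to rule out $d$ pairwise nonadjacent vertices.

Each such vertex $v$ would be adjacent to exactly the $d$ remaining vertices $w_1,\dots,w_d$. The vectors $w_i-v$ generate $T_v$ and so form a basis. Hence the $w_i$ span a hyperplane that misses $v$, and the part of $Q$ on the side of $v$ is the simplex $\mathrm{conv}(v,w_1,\dots,w_d)$. Thus $v$ is the only vertex strictly on its side. There are two sides and $d\ge4$ such vertices, a contradiction.

Splitting cliques if necessary, we get a partition into nonempty cliques $K_1,\dots,K_{d-1}$.

**Step 2: some direction loses only the endpoints of parallel edges.** Let $C_s=S^{d-1}\cap\bigcup_{x\in K_s}T_x$. By Borsuk–Ulam, some unit vector $u$ has $\mathrm{dist}(u,C_s)=\mathrm{dist}(-u,C_s)$ for all $s$.

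If this distance is positive, $u$ keeps all of $K_s$. Otherwise $u\in T_x\cap-T_y$ for some $x,y\in K_s$, which are distinct by pointedness. By (a), the edge $xy$ is parallel to $u$. If a third vertex of $K_s$ were lost, (a) would put it on the line $xy$, which is impossible. So $u$ keeps every vertex except the endpoints of $j\le d-1$ disjoint edges parallel to $u$.

**Step 3: perturbation.** Let $\pi$ be the orthogonal projection onto $u^\perp$. The $j$ edges map to distinct vertices $y_1,\dots,y_j$ of the $(d-1)$-polytope $Q'=\pi(Q)$. We claim that some nonzero $w\in u^\perp$ keeps all $y_i$ in $Q'$.

If $j\le d-2$, take a common zero $w\neq0$ of functionals exposing the $y_i$.

If $j=d-1$, then $Q'$ has at most $2d-j=d+1$ vertices, so at most two besides the $y_i$. Since $y_1$ has at least $d-1\ge3$ neighbors, we may assume that $y_1y_2$ is an edge. Take one functional exposing this edge, and one exposing each of $y_3,\dots,y_{d-1}$. The functionals exposing $y_3$ form an open set, so we can choose that one to be nonzero on $y_1-y_2$. These $d-2$ functionals have a common zero $w\ne0$ in $u^\perp$, and $w$ is not parallel to $y_1y_2$. Together with (b), this proves the claim.

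If $x$ is an endpoint of the $i$-th edge, then $\pi(T_x)$ is the cone of $Q'$ at $y_i$. Since $\pi(u+\epsilon w)=\epsilon w$, the direction $u+\epsilon w$ keeps $x$ for every $\epsilon>0$. For small $\epsilon$ it also keeps the other vertices, because their cones are closed. ∎

*Proof of Thm. 2.* Map the rows of $P$ linearly to $\mathbb R^d$, injectively on their $d$-dimensional affine hull. Apply Thm. 1 as long as $d\ge4$ and $m\le2d$. The final dimension is at most $\max(3,\lfloor(m-1)/2\rfloor)=\lfloor(m-1)/2\rfloor$.

For the lower bound, put $k=\lfloor(m-1)/2\rfloor$ and $d=m-1-k\ge k$. Apply Lemma 2 with $\mathcal U$ the set of matrices of rank $k$, and turn the $m$ vertices into a matrix $P$ by Lemma 1, with any admissible $R$. If $PF$ is all-vert, Eqn. 2 gives vectors $f_1,\dots,f_k$ in the column space of $F$ such that $Rf_j$ exposes $x_j$. The $Rf_j$ are independent, so $\mathrm{rank}(F)\ge k$. ∎

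### 7.3 Optimal width: upper bound

We first show that few affine relations imply few features.

**Lemma 3.** *Let $P$ be an all-vert stochastic $m$-by-$m$ matrix of rank $m-c$. Then $PF$ is all-vert for some $F$ with $3c+2$ columns.*

*Proof.* Since $P\mathbf 1=\mathbf 1$, the space $\mathcal A(P)$ is the column space of $P$. Write it as $\ker\Lambda$, with $\Lambda:\mathbb R^m\to\mathbb R^c$ onto. As $\Lambda\mathbf 1=0$, the columns of $\Lambda$ positively span $\mathbb R^c$. By Steinitz, so do the columns indexed by some $B\subset[m]$ with $|B|\le2c$.

For $i\notin B$, let $r^i=((j-i)^2)_{j\in[m]}$. Choose $w^i\ge0$, supported on $B$, with $\Lambda w^i=-\Lambda r^i$. Then $r^i+w^i\in\mathcal A(P)$ is a witness for $i$.

All these witnesses, and $\mathbf 1$, lie in the space $U$ spanned by the polynomials in $j$ of degree at most two and the vectors supported on $B$. Since $\Lambda U=\mathbb R^c$,
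$$\dim(U\cap\mathcal A(P))\le3+|B|-c\le c+3.$$
Add one witness for each $i\in B$. We obtain a subspace of $\mathcal A(P)$, of dimension at most $3c+3$, that contains $\mathbf 1$ and a witness for every row. Choose $F$ so that $\mathbf 1$ and the columns of $PF$ span it. ∎

Next we show that few features can be computed with fewer than $m$ nodes. We use differences of nearly equal ReLUs, as in Bubeck et al. (2020).

**Lemma 4.** *Let $X$ be all-vert with $m\ge4$ rows, let $k\ge1$, and put $t=\lfloor m/2\rfloor$. Any $k$ vectors in $\mathbb R^m$ have arbitrarily small perturbations that lie in the span of $\mathbf 1$ and $m-\lceil t/(k+1)\rceil$ vectors of the form $\sigma(a)$ with $a\in\mathcal A(X)$.*

*Proof.* No three rows of $X$ are collinear. A generic linear map therefore sends them to points $(x,y)$ in the plane with distinct $x$-coordinates and no three collinear. We use only pre-activations that are affine in $(x,y)$.

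Sort the points by $x$. If $m$ is odd, spend one node on the unit vector of the last point and then ignore that point. So assume $m=2t$, and group the points into consecutive pairs $1,\dots,t$.

Let $\ell_j$ be the affine function with $y$-coefficient $1$ that vanishes on pair $j$. Then $\ell_j-\ell_{j+1}$ is a nonzero affine function of $x$ alone. For $1\le j<t$, choose a threshold $s_j$ strictly between pairs $j$ and $j+1$ at which this difference is nonzero. Thus $x-s_j,\ell_j,\ell_{j+1}$ form a basis of the affine functions. Choose $s_0$ to the left of all points.

Let $\chi_j$ be the indicator of the pairs after pair $j$, so that $\chi_0=\mathbf 1$ and $\chi_t=0$. Define vectors in $\mathbb R^m$ by
$$h_j=\sigma(x-s_j)\quad(0\le j<t),\qquad u_j=\chi_{j-1}\ell_j=\chi_j\ell_j\quad(1\le j\le t).$$
Note that $u_t=0$. For $1\le j<t$, the products of $\chi_j$ with affine functions are spanned by $h_j,u_j,u_{j+1}$. For $j=0$, they are spanned by $\mathbf 1,h_0,u_1$. Every vector supported on pair $j$ is the product of $\chi_{j-1}-\chi_j$ with an affine function. Hence
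$$\mathbb R^m=\mathrm{span}(\mathbf 1,h_0,\dots,h_{t-1},u_1,\dots,u_{t-1}). \tag{3}$$

Spend $t$ nodes on the $h_j$. After that, any combination $\lambda u_j+\mu u_{j+1}$ costs one more node, because for small $\delta>0$,
$$\sigma\big(x-s_j+\delta(\lambda\ell_j+\mu\ell_{j+1})\big)=h_j+\delta(\lambda u_j+\mu u_{j+1}).$$

Expand the $k$ targets by Eqn. 3. Split the indices $1,\dots,t-1$ into $\lfloor(t-1)/(k+1)\rfloor$ blocks of $k+1$ consecutive indices and a remainder. On each block, the coefficients of the $u_j$ form a $(k+1)$-by-$k$ matrix. Perturb it so that all its $k$-by-$k$ minors are nonzero. Its column space is then $\tau^\perp$ for a vector $\tau$ without zero entries, and is spanned by the $k$ vectors $\tau_{j+1}e_j-\tau_je_{j+1}$.

So each block costs $k$ nodes, and each remaining index costs one. The total is $2t-1-\lfloor(t-1)/(k+1)\rfloor=m-\lceil t/(k+1)\rceil$. ∎

*Proof of the upper bound in Thm. 3.* Place nodes only along one path from level $0$ to $\omega$, with matrices $P_1,\dots,P_L$. The input to level $\ell$ is $X_\ell=P_\ell F_{\ell-1}$, and $X_1=P_1$ is all-vert.

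Suppose that $X_\ell$ is all-vert with $\ell<L$, and let $P_{\ell+1}$ have rank $m-c$. There are two ways to make $X_{\ell+1}$ all-vert.

- Choose $m-c-1$ columns of $P_{\ell+1}$ that span its column space together with $\mathbf 1$. Let $F_\ell$ consist of the corresponding unit vectors.
- Take the $3c+2$ features of Lemma 3 and apply Lemma 4, with a perturbation small enough to preserve the all-vert property. This uses at most $m-t/(3c+3)$ nodes.

The better way saves at least $\max\big(c+1,\frac{t}{3(c+1)}\big)\ge\sqrt{t/3}$ nodes. For $m\ge7$ we have $t\ge3m/7$, so the saving is at least $\sqrt{m/7}$. By induction $X_L$ is all-vert, and the top layer outputs $I$. ∎

### 7.4 Optimal width: lower bound

Here and in Sec. 7.5, we use the ladder of Lemma 1 with $P_1,\dots,P_{L-1}$ built from the points $(i,i^2)$. By Eqn. 2, every node on level $L-1$ then outputs a vector
$$\big(\sigma(\theta_0+\theta_1i+\theta_2i^2)\big)_{i\in[m]},$$
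whatever the earlier levels compute. Let $\mathcal V_n$ be the family of spans of $n$ such vectors. By rescaling, it is parametrized by $(S^2)^n$, which has dimension $2n$. The zero vector is one such output, so spans of fewer vectors are included.

Suppose $P_L$ is built from points $x_i$ and a map $R$. Then every student of width at most $n$ has a space $V\in\mathcal V_n$ such that each top pre-activation has the form
$$i\mapsto\langle Rf,x_i\rangle+b,\qquad f\in V,\ b\in\mathbb R. \tag{4}$$

*Proof of the lower bound in Thm. 3.* Put $s=\lceil\sqrt{2m+2}\,\rceil$, $k=s-2$ and $d=m-1-k$. For $m\ge7$ we have $2\le k\le\sqrt{2m+2}-1\le(m-1)/2$, so $k\le d$. Fix an onto map $R:\mathbb R^m\to\mathbb R^d$ with $R\mathbf 1=0$.

Suppose $n(k+2)<dk$. The set
$$Z=\{[Rf_1,\dots,Rf_k]:\ f_1,\dots,f_k\in V\text{ for some }V\in\mathcal V_n\}$$
is a semialgebraic image of $(S^2)^n\times\mathbb R^{n\times k}$, so its dimension is less than $dk$. The complement $\mathcal U$ of its closure is therefore open and nonempty. Build $P_L$ from $R$ and the polytope that Lemma 2 gives for $\mathcal U$.

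If a student of width at most $n$ had zero loss, the pre-activation of each class $j\le k$ would give $f_j\in V$ with $Rf_j$ exposing $x_j$. After rescaling the $f_j$, we would get a matrix in $Z\cap\mathcal U$, which is empty. Therefore
$$n^*(m,L)\ge\frac{dk}{k+2}=m+3-s-\frac{2m+2}{s}\ge m+2-2\sqrt{2m+2}\ge m-\sqrt{8m}.\qquad∎$$

### 7.5 Loss of narrow networks

The top matrix will have two parts. A very large simplex uses up all but $O(\sqrt n)$ of the student's dimensions. A second point set cannot be resolved with the dimensions that remain.

Let $H=\mathbf 1^\perp$. Constants do not affect Eqn. 4, so we replace each $V\in\mathcal V_n$ by its orthogonal projection to $H$.

**Lemma 5.** *Let $1\le n\le m-1$ and $\kappa=\lfloor\sqrt{2n}\rfloor$. There are an onto linear map $R:H\to\mathbb R^n$ and $\eta>0$ such that every $V\in\mathcal V_n$ has a subspace $V_0$ of dimension at most $\kappa$ with*
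$$\|Rf\|\ge\eta\,\mathrm{dist}(f,V_0)\qquad\text{for all }f\in V.$$

*Proof.* If $\dim V\le\kappa$, take $V_0=V$. For $\kappa<r\le n$, identify the $r$-dimensional members of $\mathcal V_n$ with their orthogonal projectors, and let $\mathcal G_r$ be the closure of this set. It is compact and semialgebraic, of dimension at most $2n$.

Fix $V\in\mathcal G_r$. The condition $\dim(V\cap\ker R)\ge\kappa+1$ says that the $n$-by-$r$ matrix $R|_V$ has rank at most $r-\kappa-1$. Such maps $R$ form a set of codimension
$$(\kappa+1)(n-r+\kappa+1)\ge(\kappa+1)^2>2n.$$
The union of these sets over all $r$ and $V$ has empty interior, so some onto $R$ avoids it.

For this $R$, the $(\kappa+1)$-st smallest singular value of $R|_V$ is positive and continuous on each $\mathcal G_r$. By compactness, it is at least some $\eta>0$. Let $V_0$ be spanned by right singular vectors for the $\kappa$ smallest singular values. ∎

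The second point set combines coordinate vectors with flat vectors. This pairing is a known obstruction to linear dimension reduction (Charikar & Sahai, 2002; Lee et al., 2005).

Let $p$ be an odd prime and $D=2p$. Consider the $p^2$ *chirps*
$$\xi=\big(\exp(2\pi\mathrm i(\lambda j^2+\mu j)/p)\big)_{j\in\mathbb F_p}\in\mathbb C^p=\mathbb R^D,\qquad\lambda,\mu\in\mathbb F_p.$$
Their real coordinates lie in $[-1,1]$, and $\|\xi\|^2=p$. By the quadratic Gauss sum, distinct chirps satisfy $|\langle\xi,\xi'\rangle|\le\sqrt p$.

Let $Y$ consist of $\pm e_1,\dots,\pm e_D$ and any selection of the *chirp points* $q=4\xi/(3p)$. Each point of $Y$ is exposed by a functional that is positive on it, namely $\pm e_j$ or $\xi$.

**Lemma 6.** *Let $E\subset\mathbb R^D$ be a subspace of dimension at most $p/32$. All but at most $p$ chirp points $q\in Y$ have the following property. Let $g(y)=\langle a,y\rangle+b$, $b_-=\max(-b,0)$ and $\rho\ge0$. If*
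$$\sum_{y\in Y}\sigma(g(y))^2\le\rho^2\qquad\text{and}\qquad\mathrm{dist}(a,E)\le\frac{\rho+b_-}{40},$$
*then $g(q)\le2\rho/\sqrt D$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $E$. Suppose that $s$ chirp points have $\|\Pi q\|>\|q\|/2$, and let $G$ be the sum of $qq^T/\|q\|^2$ over them. Then
$$\frac s4\le\mathrm{tr}(\Pi G)\le\|\Pi\|_F\|G\|_F\le\sqrt{\frac p{32}}\sqrt{s+\frac{s^2}p}.$$
Squaring gives $2s^2\le ps+s^2$, so $s\le p$.

Since $\|q\|^2=32/(9D)$, every other chirp point satisfies $\|\Pi q\|\le0.95/\sqrt D$ and $\|q\|\le2/\sqrt D$.

The points $\pm e_j$ give $\sum_j\sigma(|a_j|+b)^2\le\rho^2$. As $|a_j|\le\sigma(|a_j|+b)+b_-$, we get $\|a\|\le\rho+b_-\sqrt D$. If $b\ge0$, the same sum gives $Db^2\le\rho^2$. So for either sign, $b\le\rho/\sqrt D-b_-$. Therefore
$$\begin{aligned}g(q)&\le\|a\|\,\|\Pi q\|+\mathrm{dist}(a,E)\,\|q\|+b\\&\le0.95\Big(\frac\rho{\sqrt D}+b_-\Big)+0.05\Big(\frac\rho{\sqrt D}+b_-\Big)+\frac\rho{\sqrt D}-b_-=\frac{2\rho}{\sqrt D}.\qquad∎\end{aligned}$$

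*Proof of Thm. 4(1).* By Bertrand's postulate, pick a prime $p$ with $46\sqrt m<p\le92\sqrt m$. Then $\kappa\le\sqrt{2m}\le p/32$. Put $N=m-n-1-4p$. If $N<p$, the claimed bound is negative, so assume $N\ge p$.

Form $Y$ with $N\le p^2$ chirp points, and take $R,\eta$ from Lemma 5. Since $n+D\le m-1$, there is a linear map $S:H\to\mathbb R^D$ such that $(R,S)$ is onto $\mathbb R^{n+D}$. Extend both maps by zero on $\mathbf 1$.

Let $v_0,\dots,v_n$ be the vertices of a simplex in $\mathbb R^n$ that contains the ball of radius $M=40\|S\|/\eta$ about the origin. The $m$ points
$$(v_i,0)\quad(0\le i\le n),\qquad(0,y)\quad(y\in Y)$$
are all-vert. Indeed, each is exposed within its own group by a functional that is positive on it and zero on the other group. Build $P_L$ from these points and the map $(R,S)$.

Fix a student, with its space $V$ and the subspace $V_0$ from Lemma 5, and put $E=SV_0$. Consider any top node. By Eqn. 4, its pre-activation is $\langle Rf,v_i\rangle+b$ on the first group and $\langle Sf,y\rangle+b$ on the second, for some $f\in V$. Let $\rho$ be the norm of its column in $F_\omega$.

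Some $v_i$ has $\langle Rf,v_i\rangle\ge M\|Rf\|$, so $M\|Rf\|+b\le\rho$. Hence
$$\mathrm{dist}(Sf,E)\le\frac{\|S\|}{\eta}\|Rf\|\le\frac{\rho+b_-}{40}.$$
So every top node satisfies the hypotheses of Lemma 6, with the same $E$.

For at least $N-p$ classes, the diagonal entry of the corresponding column of $F_\omega$ is therefore at most $2\rho/\sqrt D$. Each such column contributes at least $\rho^2-4\rho/\sqrt D+1\ge1-4/D$ to the loss. Thus
$$Loss\ge(N-p)\Big(1-\frac2p\Big)\ge m-n-1-5p-\frac{2m}p\ge m-n-500\sqrt m.\qquad∎$$

*Proof of Thm. 4(2).* Use one path, with matrices $P_1,P_2$. Each hidden node can output any unit vector. If $n\ge\mathrm{rank}(P_2)-1$, the first of the two constructions in Sec. 7.3 gives zero loss.

Otherwise, let $F_1$ select $n$ columns of $P_2$ that are independent together with $\mathbf 1$. The convex hull of the rows of $P_2F_1$ has dimension $n$, so it has at least $n+1$ vertices.

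Suppose that $\mu$ classes land on one vertex. A top node can output $1/\mu$ on these classes and $0$ elsewhere. Use this output for each of the $\mu$ classes, so that their total loss is $\mu-1$. Do this at every vertex, and output zero for all other classes. The loss is at most $m-n-1$. ∎
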